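\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\op}[1]{|\!|\!|#1|\!|\!|_\infty}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\tr}{tr}

\title{\bf Graphical Models with Unequal Shrinkage:\\ A Correction and a Short Proof\\ of the Entrywise Error Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gan, Narisetty and Liang state that the maximum a posteriori (MAP) estimator of a sparse precision matrix under a spike-and-slab Lasso prior has entrywise error of order $\sqrt{\log p/n}$, without irrepresentability or minimum signal conditions. We show that this theorem is false as printed: the posterior can have several modes, and the highest one can miss the rate by a power of $n$. We give a short proof of a corrected theorem. If the prior weight of the slab is at most $1/2$, then a local mode satisfies the stated bound, again without either condition. The proof replaces the analysis of strong and weak entries by a single perturbation that preserves the determinant. We also recover the bound for the global mode under a sparser prior and a minimum signal condition.
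\end{abstract}

\noindent{\it Keywords:} {\small precision matrix, spike-and-slab Lasso, posterior mode, non-convex penalty}

\section{Introduction}

The zeros of a precision matrix $\Theta$ determine the graph of a Gaussian graphical model. To decide which edges are present, one wants an estimator that is accurate in every entry at once. With $n$ observations of $p$ variables, the benchmark for this entrywise error is $\sqrt{\log p/n}$.

Several approaches reach the benchmark. \citet{rwry} treat the graphical Lasso under an irrepresentability condition. \citet{lw} remove that condition by using non-convex penalties and a minimum signal condition. \citet{cll} use constrained $\ell_1$ minimization and allow polynomial tails.

On the Bayesian side, \citet{gnl}, henceforth GNL, put the spike-and-slab Lasso prior of \citet{rg} on the off-diagonal entries. Their main result, Theorem~2 of the arXiv version, asserts that the MAP estimator attains the benchmark with neither of the two conditions. Their argument constructs a local mode of the posterior, and then appeals to a convexity theorem to identify it with the MAP estimator. Related bounds have since been stated for multiple graphs \citep{gynl,gembag}, and \citet{hwang} build on the result to learn Bayesian networks.

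The printed theorem is false, so we cannot prove it word for word. Our contributions are the following.
\begin{itemize}
\item We give a short, self-contained proof of the bound of GNL for a local mode, under exponential or polynomial tails (Theorem~\ref{main}). We add one hypothesis, that the slab weight satisfies $\eta\le1/2$. This includes the value $\eta=1/2$ that GNL use in practice. We also correct two definitions (Section~\ref{conditions}).
\item We show that the bound can fail for the global mode when $\eta=1/2$, and for every local mode when $\eta$ is unrestricted (Theorem~\ref{counter}). Hence neither change to the statement can simply be omitted.
\item We give sufficient conditions under which the global mode does satisfy the bound (Theorem~\ref{global}).
\end{itemize}

Section~2 describes the posterior and its penalty. Section~3 states the results and compares the proof with earlier ones, and Section~4 concludes. All proofs are in the appendices. Theorems~\ref{counter} and~\ref{global} play no part in the proof of Theorem~\ref{main}.

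\subsection*{Notation}

For a matrix $A$, we write $\|A\|_\infty$ for its largest absolute entry, $\op{A}$ for its largest absolute row sum, and $\|A\|_2$, $\|A\|_F$ for its spectral and Frobenius norms. The vector of its entries indexed by a set $T$ is $A_T$. The set $\cP(T)$ consists of the symmetric positive definite matrices that vanish outside $T$.

The true covariance matrix is $\Sigma=[\sigma_{ij}]$, and $\Theta^0=\Sigma^{-1}$. The support $S^0$ of $\Theta^0$ includes the diagonal, and $d$ is the largest number of nonzero entries in a row of $\Theta^0$. We assume $p\ge2$ and put
\[
\rho=\sqrt{\frac{\log p}{n}},\quad \sigma_{\max}=\max_i\sigma_{ii},\quad
\Gamma=\Sigma\otimes\Sigma,\quad M_\Sigma=\op{\Sigma},\quad M_\Gamma=\op{(\Gamma_{S^0S^0})^{-1}}.
\]

\section{The Spike-and-Slab Posterior}

\subsection{Bayesian Formulation}

Let $Y_1,\dots,Y_n$ be independent copies of a centered vector $Y\in\mathbb{R}^p$ with covariance $\Sigma$, and let $S=[s_{ij}]=n^{-1}\sum_kY_kY_k^\top$. The working likelihood is Gaussian. The prior has an exponential factor of rate $\tau>0$ for each diagonal entry, and a factor
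\[
\pi(t)=\frac{\eta}{2v_1}e^{-|t|/v_1}+\frac{1-\eta}{2v_0}e^{-|t|/v_0},\qquad 0<v_0<v_1,\quad 0<\eta<1,
\]
for each entry above the diagonal. It is restricted to $\mathcal{C}=\{\Theta\succ0:\|\Theta\|_2\le B\}$.

\subsection{The Penalized Likelihood}

Put $\lambda_0=1/(nv_0)$, $\lambda_1=1/(nv_1)$ and $\kappa=v_1(1-\eta)/(v_0\eta)$. Up to an additive constant, $2/n$ times the negative log-posterior on $\mathcal{C}$ is
\[
F(\Theta)=f(\Theta)+\sum_{i\ne j}q(\theta_{ij}),\qquad
f(\Theta)=\tr\big((S+\tfrac{2\tau}{n}I)\Theta\big)-\log\det\Theta,
\]
where
\[
q(t)=\frac1n\log\frac{\pi(0)}{\pi(t)}
=\lambda_1|t|+\frac1n\log\frac{1+\kappa}{1+\kappa e^{-n(\lambda_0-\lambda_1)|t|}}.
\]
These formulas define $F$ for all $\Theta\succ0$. Besides continuity, the main proof uses only two properties of $q$, both of which can be read off its formula:
\begin{equation}\label{pen}
0\le q(t)-\lambda_1|t|\le H:=\frac{\log(1+\kappa)}{n},\qquad
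q'(0+)=\lambda_0-\frac{\lambda_0-\lambda_1}{1+\kappa}.
\end{equation}

\subsection{Local and Global Modes}

A \emph{local mode} is a local minimizer of $F$ on $\mathcal{C}$, and a \emph{MAP estimator} is a global minimizer. Theorem~1 of GNL asserts that $F$ is strictly convex on $\mathcal{C}$ when $B<(2nv_0)^{1/2}$, in which case the two notions would agree. However, for $t\ne0$,
\begin{equation}\label{second}
q''(t)=-n(\lambda_0-\lambda_1)^2\frac{z}{(1+z)^2},\qquad z=\kappa e^{-n(\lambda_0-\lambda_1)|t|}.
\end{equation}
In the corresponding formula of GNL, the factor $1/v_0-1/v_1$ is not squared. Theorems~\ref{main} and~\ref{counter} below together exhibit two distinct local modes under their condition on $B$.

A separate problem is that their proof of local optimality takes $q'(0+)$ to be $\lambda_0$. By \eqref{pen}, this slope tends to $\lambda_1$ as $\eta\to1$. This is the reason for restricting $\eta$.

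\section{Theoretical Results}

\subsection{Conditions}\label{conditions}

We use the conditions of GNL. One of the following two tail conditions is assumed.
\begin{itemize}
\item[(C1)] For some $0<\eta_1<1/4$, we have $\rho^2<\eta_1$ and $\max_jE\exp\{\eta_1(Y^{(j)})^2\}\le K$.
\item[(C2)] For some $\gamma,c_1,\delta_0>0$, we have $p\le c_1n^\gamma$ and $\max_jE|Y^{(j)}|^{4\gamma+4+\delta_0}\le K$.
\end{itemize}
Of the two conditions on $\Theta^0$, the second is needed only in Theorem~\ref{global}.
\begin{itemize}
\item[(A1)] $\|\Theta^0\|_2\le1/k_1$ for some $k_1>0$.
\item[(A2)] $|\theta^0_{ij}|\ge K_0\rho$ for all $(i,j)\in S^0$.
\end{itemize}
Fix $\tau_0>0$, $C_3>0$ and $0<\varepsilon_1<1$. With $\vartheta=\max_{i,j}\operatorname{Var}(Y^{(i)}Y^{(j)})$, define
\[
\begin{array}{lll}
C_1=\eta_1^{-1}(2+\tau_0+\eta_1^{-1}K^2), & \delta_1=2p^{-\tau_0} & \text{under (C1)},\\[3pt]
C_1=\sqrt{(\vartheta+1)(4+\tau_0)}, & \delta_1=O(n^{-\delta_0/8}+p^{-\tau_0/2}) & \text{under (C2)}.
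\end{array}
\]
The error bound will be
\[
r=2(C_1+C_3)M_\Gamma\,\rho.
\]
For constants $C_4>C_3$ and $\varepsilon>0$, the conditions on the prior and the sample size are
\begin{itemize}
\item[(i)] $\lambda_1=(1-\varepsilon_1)C_3\rho$, \quad $\lambda_0>C_4\rho$, \quad $\dfrac{v_1^2(1-\eta)}{v_0^2\eta}\le p^\varepsilon$, \quad $\dfrac{2\tau}{n}\le C_3\rho$;
\item[(ii)] $1/k_1+dr<B<(2nv_0)^{1/2}$;
\item[(iii)] $dr\max\{3M_\Sigma,\ 3M_\Gamma M_\Sigma^3,\ 2/k_1^2\}\le1$ \ and \ $2C_3\varepsilon_1\rho\le k_1^2$.
\end{itemize}

Two definitions have been corrected. First, GNL equate $M_\Gamma$ with $\op{(\Theta^0\otimes\Theta^0)_{S^0S^0}}$, although inversion does not commute with taking a submatrix. We use the inverse of the submatrix, as their proof does. Second, under (C2) they print $\max_{ij}|\theta^0_{ij}|$ in place of $\vartheta$. They take this constant from \citet{cll}, where $\theta_{ij}$ denotes the variance of $Y^{(i)}Y^{(j)}$. The printed constant cannot control $S-\Sigma$: for $Y\sim N(0,\sigma^2I)$ it stays bounded as $\sigma\to\infty$, while $S-\Sigma$ scales with $\sigma^2$.

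\subsection{Main Results}

\begin{thm}[Entrywise accuracy]\label{main}
Assume (C1) or (C2), together with (A1) and (i)--(iii), where
\begin{equation}\label{constants}
C_4\ge2(C_1+C_3)M_\Gamma M_\Sigma^2,\qquad
\varepsilon\le\frac13\Big(\frac{\varepsilon_1C_3}{\sigma_{\max}}\Big)^2.
\end{equation}
Let $\eta\le1/2$. With probability greater than $1-\delta_1$, there is a local mode $\tilde\Theta$ that vanishes outside $S^0$ and satisfies
\[
\|\tilde\Theta-\Theta^0\|_\infty\le2(C_1+C_3)M_\Gamma\sqrt{\frac{\log p}{n}}.
\]
If the posterior has only one local mode, then $\tilde\Theta$ is the MAP estimator.
\end{thm}

The constant $C_4$ in the supplement of GNL is our lower bound plus two positive terms, so it is admissible. Their theorem asks for a sufficiently small $\varepsilon$, and \eqref{constants} says how small. Their supplement proposes a value of $\varepsilon$ that depends on a gap between the large and small entries of $\Theta^0$. Ours involves no such gap, and Theorem~\ref{main} makes no claim for larger values.

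Since the error vanishes outside $S^0$, its Frobenius norm is at most $r|S^0|^{1/2}$, and its spectral and row-sum norms are at most $dr$. As in GNL, the mode is constructed using the true support. We do not claim that a particular algorithm finds it.

The next result refutes the printed theorem for every fixed choice of $C_4$ and $\varepsilon$. It uses (C1) and $\Theta^0=I$, so the two corrected definitions do not affect it.

\begin{thm}[Failure of the MAP estimator]\label{counter}
Let $Y$ have independent coordinates, uniform on $\{-1,1\}$. Let $n\to\infty$ through even integers, with $p=\lfloor n^{3/5}\rfloor$. Take $C_3=1/10$, fix any $\tau_0>0$, $\varepsilon_1\in(0,1)$, $C_4>C_3$ and $\varepsilon>0$, and set
\[
\lambda_1=(1-\varepsilon_1)C_3\rho,\quad \lambda_0=2C_4\rho,\quad \tau=1,\quad B=n^{0.22},\quad \eta=\eta(n)\in[1/2,1).
\]
Then (C1), (A1) and (i)--(iii) hold for large $n$. With probability tending to one, every MAP estimator $\hat\Theta$ satisfies
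\[
\|\hat\Theta-\Theta^0\|_\infty\ge n^{-0.45},
\]
whereas $r=O(\sqrt{\log n/n})$. If $\eta(n)$ is close enough to $1$, there is only one local mode.
\end{thm}

In this example the penalty is steep at zero but not high enough to keep noise out of the global mode. A higher penalty repairs this when the signals are strong.

\begin{thm}[Accuracy of the MAP estimator]\label{global}
In the hypotheses of Theorem~\ref{main}, replace the inequality involving $p^\varepsilon$ by
\[
1+\kappa=p^\alpha,\quad \alpha\ge8B^2C_4^2,\quad 2BC_4\ge1,\quad \lambda_0\ge2C_4\rho,\quad 2\tau/n\le\lambda_1.
\]
There is a $K_0$, depending only on $\alpha,B,C_1,C_3,C_4,\varepsilon_1$ and $M_\Gamma$, such that under (A2), with probability greater than $1-\delta_1$, every MAP estimator satisfies $\|\hat\Theta-\Theta^0\|_\infty\le r$.
\end{thm}

\subsection{Comparison with Existing Proofs}

GNL divide the true entries into strong and weak ones, and estimate the first and second derivatives of the penalty on the strong ones. They obtain a stationary point from Brouwer's theorem. To show that it is a local minimizer, they expand the objective to second order and bound three groups of terms. The weak entries leave a gap in this argument: their fixed-point lemma keeps those entries at the true values, while the expansion sets them to zero.

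We take a \emph{minimizer} of $F$ over $\cP(S^0)$, and this removes most of the work. A minimizer can be compared with points at a positive distance, so its gradient is controlled by $\lambda_1$ and the height $H$, however steep the penalty is. Strong and weak entries are therefore treated alike. Optimality within the support holds by definition, so no second-order expansion of the objective is needed. The intermediate value theorem, applied along a path of convex problems, takes the place of Brouwer's theorem.

Several ingredients come from earlier work. Solving on the true support and then checking the other coordinates is the witness method, used by \citet{rwry} and, for non-convex penalties, by \citet{lw}. Our Lemma~\ref{inverse} is essentially Lemmas~5 and~6 of \citet{rwry}, reproved by the standard continuity method. The gradient bound for global minimizers is modeled on the threshold level of \citet{zz} in least squares. \citet{mh} use exact determinant formulas for coordinate moves in the $\ell_0$-penalized Gaussian likelihood. In Lemma~\ref{gradient} we move a diagonal entry as well, which makes the likelihood exactly quadratic along the path and lets the least squares argument apply. The tail bounds follow \citet{cll}. Theorem~\ref{global} is in the spirit of the comparisons between global and oracle solutions in \citet{kco} and \citet{zz}.

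\section{Conclusion}

The entrywise bound rests on two features of the spike-and-slab Lasso penalty. Its uniform closeness to an $\ell_1$ penalty controls the error on the true support. Its slope at zero makes the restricted solution a local mode. Neither feature makes that mode global. We leave open whether the global mode attains the rate under a suitable prior without (A2).

\section*{Appendix A: Proof of the Main Theorem}

Theorem~\ref{main} follows from a deterministic statement.

\begin{thm}\label{det}
Assume (A1), (i)--(iii), \eqref{constants}, $\eta\le1/2$ and $\|S-\Sigma\|_\infty\le C_1\rho$. Then every minimizer $\tilde\Theta$ of $F$ over $\cP(S^0)$ is a local mode, and $\|\tilde\Theta-\Theta^0\|_\infty\le r$.
\end{thm}

Put $a=(C_1+C_3)\rho$, so that $r=2M_\Gamma a$. Every positive definite matrix $A$ satisfies $(A^{-1})_{kk}\ge1/A_{kk}$. Applying this to $\Gamma_{S^0S^0}$, and then using $3M_\Sigma r\le1$ from (iii), gives
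\begin{equation}\label{scale}
M_\Gamma\sigma_{ii}^2\ge1,\qquad a\le\sigma_{ii}^2r/2\le\sigma_{ii}/6\qquad\text{for all }i.
\end{equation}
We use two lemmas, which are proved at the start of Appendix~B.

\begin{lemma}\label{gradient}
Let $T$ be a symmetric index set containing the diagonal. Then $F$ attains its minimum over $\cP(T)$, and the inverse $W=[w_{ij}]$ of any minimizer satisfies
\[
w_{ii}=s_{ii}+2\tau/n,\qquad
|w_{ij}-s_{ij}|\le\lambda_1+\sqrt{2Hw_{ii}w_{jj}}\quad\text{for }(i,j)\in T,\ i\ne j.
\]
\end{lemma}

\begin{lemma}\label{inverse}
Assume (iii). Let $\Theta\in\cP(S^0)$ and $W=\Theta^{-1}$, and suppose that $b:=\|(W-\Sigma)_{S^0}\|_\infty\le a$. Then
\[
\|\Theta-\Theta^0\|_\infty\le M_\Gamma(a+b)\le r,\qquad
|w_{ij}-\sigma_{ij}|\le M_\Sigma^2r-a\quad\text{for }(i,j)\notin S^0.
\]
\end{lemma}

\begin{proof}[\textbf{Proof of Theorem \ref{det}}]
By \eqref{constants} and \eqref{scale}, $C_4\ge2C_3$. Since $\eta\le1/2$, this gives $\kappa\ge\lambda_0/\lambda_1\ge2$, and so $1+\kappa\le\kappa\lambda_0/\lambda_1\le p^\varepsilon$. From \eqref{pen} we get
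\[
H\le\varepsilon\rho^2,\qquad q'(0+)\ge\lambda_0-\lambda_1.
\]

\emph{Step 1: the error bound.} Let $W=\tilde\Theta^{-1}$. Lemma~\ref{gradient} gives $|w_{ii}-\sigma_{ii}|\le a$, so $w_{ii}\le\frac76\sigma_{\max}$ by \eqref{scale}. For off-diagonal $(i,j)\in S^0$, the same lemma and \eqref{constants} give
\[
|w_{ij}-s_{ij}|\le(1-\varepsilon_1)C_3\rho+\tfrac76\sigma_{\max}\sqrt{2\varepsilon}\,\rho\le C_3\rho.
\]
Hence $\|(W-\Sigma)_{S^0}\|_\infty\le a$, and Lemma~\ref{inverse} yields $\|\tilde\Theta-\Theta^0\|_\infty\le r$. In particular $\|\tilde\Theta\|_2\le1/k_1+dr<B$, so $\tilde\Theta\in\mathcal{C}$.

\emph{Step 2: local optimality.} For $(i,j)\notin S^0$, Lemma~\ref{inverse} also gives
\begin{equation}\label{off}
|\nabla f(\tilde\Theta)_{ij}|=|s_{ij}-w_{ij}|\le C_1\rho+M_\Sigma^2r-a\le(C_4-C_3)\rho.
\end{equation}
The right side is less than $\lambda_0-\lambda_1$, so we can choose $g$ with $(C_4-C_3)\rho<g<q'(0+)$. On a small $\|\cdot\|_\infty$-ball of symmetric matrices around $\tilde\Theta$, every $\Theta$ is positive definite and satisfies $|\nabla f(\Theta)_{ij}|\le g$ and $q(\theta_{ij})\ge g|\theta_{ij}|$ outside $S^0$. Given $\Theta$ in the ball, set its entries outside $S^0$ to zero. The result $\Theta'$ lies in the ball and in $\cP(S^0)$. By the mean value theorem for $f$,
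\[
F(\Theta)\ge F(\Theta')+\sum_{(i,j)\notin S^0}\big(q(\theta_{ij})-g|\theta_{ij}|\big)\ge F(\Theta')\ge F(\tilde\Theta).\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
A minimizer over $\cP(S^0)$ exists by Lemma~\ref{gradient}. It remains to show that $P(\|S-\Sigma\|_\infty>C_1\rho)<\delta_1$. GNL cite this from \citet{cll}, and we include the standard argument to confirm the constants. Write $\xi=Y^{(i)}Y^{(j)}$.

Under (C1), $Ee^{\eta_1|\xi|}\le K$ and $\rho<1$. For $t=\pm\eta_1\rho$, the exponential series gives
\[
\log Ee^{t(\xi-E\xi)}\le E(e^{t\xi}-1-t\xi)\le K\rho^2.
\]
By Markov's inequality, $P(|s_{ij}-\sigma_{ij}|>C_1\rho)\le2p^{K-\eta_1C_1}\le2p^{-2-\tau_0}$. Now sum over $i\le j$.

Under (C2), put $\mu=2\gamma+2+\delta_0/2$, so that $E|\xi|^\mu\le K$. Clip each product to $[-L,L]$, where $L=\sqrt n/\log n$. This changes $S$ only if some $(Y_k^{(j)})^2$ exceeds $L$, which has probability at most $npKL^{-\mu}=O(n^{-\delta_0/8})$. Clipping moves each mean by at most $KL^{1-\mu}=o(\rho)$ and does not increase variances. By Bernstein's inequality, a clipped average deviates from its mean by more than $x$ with probability at most $2\exp\{-nx^2/(2\vartheta+4Lx/3)\}$. Take $x=C_1\rho-KL^{1-\mu}$. Since $L\rho\to0$, this probability is at most $2p^{-2-\tau_0/2}$ for large $n$. Again sum over $i\le j$.
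\end{proof}

\section*{Appendix B: Other Proofs}

\begin{proof}[\textbf{Proof of Lemma \ref{gradient}}]
Since $F(\Theta)\ge\frac{2\tau}{n}\tr\Theta-\log\det\Theta$, the sublevel sets of $F$ in $\cP(T)$ are compact, and a minimizer $\Theta$ exists. Differentiating in $\theta_{ii}$ gives $w_{ii}=s_{ii}+2\tau/n$.

For an off-diagonal $(i,j)\in T$ and any real $u$, set
\[
\Theta_u=\Theta+u(e_ie_j^\top+e_je_i^\top)+v\,e_ie_i^\top,\qquad
vw_{ii}=u^2(w_{ii}w_{jj}-w_{ij}^2)-2uw_{ij},
\]
where $e_i$ is the $i$th coordinate vector. Evaluating a $2\times2$ determinant gives
\[
\frac{\det\Theta_u}{\det\Theta}=1+2uw_{ij}+vw_{ii}-u^2(w_{ii}w_{jj}-w_{ij}^2)=1.
\]
No eigenvalue crosses zero as $u$ varies, so $\Theta_u\in\cP(T)$. The change in $f$ is $2us_{ij}+vw_{ii}$, and by \eqref{pen} the penalty increases by at most $2\lambda_1|u|+2H$. Therefore
\[
0\le F(\Theta_u)-F(\Theta)\le2u(s_{ij}-w_{ij})+u^2w_{ii}w_{jj}+2\lambda_1|u|+2H.
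\]
Minimizing the right side over $u$ gives $(|s_{ij}-w_{ij}|-\lambda_1)_+^2\le2Hw_{ii}w_{jj}$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{inverse}}]
Let $\Delta=\Theta-\Theta^0$, and suppose first that $\|\Delta\|_\infty\le r$. Then $\op{\Sigma\Delta}\le M_\Sigma dr\le1/3$, so the identity $W=\Sigma-\Sigma\Delta W$ gives $\op{W}\le\frac32M_\Sigma$. Substituting its transpose $W=\Sigma-W\Delta\Sigma$ on the right, and using (iii), we get
\[
\|W-\Sigma+\Sigma\Delta\Sigma\|_\infty=\|\Sigma\Delta W\Delta\Sigma\|_\infty\le\tfrac32dM_\Sigma^3r^2\le a.
\]
On the support, $(\Sigma\Delta\Sigma)_{S^0}=\Gamma_{S^0S^0}\Delta_{S^0}$, and so $\|\Delta\|_\infty\le M_\Gamma(a+b)$. For $(i,j)\notin S^0$ we have $\Delta_{ij}=0$, so \eqref{scale} gives
\[
|(\Sigma\Delta\Sigma)_{ij}|\le(M_\Sigma^2-\sigma_{ii}\sigma_{jj})r\le M_\Sigma^2r-2a.
\]
This proves both claims when $\|\Delta\|_\infty\le r$.

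To see that this is always the case, put $\Sigma_t=(1-t)\Sigma+tW\succ0$ for $0\le t\le1$. The function $X\mapsto\tr(\Sigma_tX)-\log\det X$ on $\cP(S^0)$ has compact sublevel sets and a positive definite Hessian. Its unique minimizer $X_t$ is characterized by $(X_t^{-1})_{S^0}=(\Sigma_t)_{S^0}$, and is continuous in $t$ by the implicit function theorem. In particular $X_0=\Theta^0$ and $X_1=\Theta$. If $\|\Delta\|_\infty>r$, then $\|X_t-\Theta^0\|_\infty=r$ for some $t<1$. The first part, applied to $X_t$, gives $r\le M_\Gamma(a+tb)<r$, a contradiction.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{counter}}]
Here $\Theta^0=I$ and $d=k_1=M_\Sigma=M_\Gamma=1$, and (C1) holds with $\eta_1=1/5$ and $K=e^{1/5}$. Both $\kappa$ and $v_1/v_0$ are bounded, and $(2nv_0)^{1/2}$ has order $(n/\log n)^{1/4}$. Hence (i)--(iii) hold for large $n$, and $H=O(1/n)$.

\emph{Step 1: a moment bound.} Let $\psi=\psi_n$ be an odd function with $E\psi(s_{12})^2\le1$ and $E\psi(s_{12})^4\le3$. Let $A$ have zero diagonal and off-diagonal entries $\psi(s_{ij})$. We claim that
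\begin{equation}\label{four}
E\tr A^4=O(p^3).
\end{equation}
The terms $A_{ij}A_{jk}A_{kl}A_{li}$ with a repeated index contribute $O(p^3)$, by H\"older's inequality. For the others, use the Fourier expansion on the cube,
\[
\psi(s_{ij})=\sum_{J\subseteq\{1,\dots,n\}}c_J\prod_{k\in J}Y_k^{(i)}Y_k^{(j)},\qquad \sum_Jc_J^2\le1.
\]
The coefficient $c_J$ depends only on $|J|$. It vanishes for even $|J|$, including $0$ and $n$. Each nonzero coefficient thus occurs at least $n$ times, so $c_J^2\le1/n$. By orthogonality, a term with four distinct indices has mean $\sum_Jc_J^4\le1/n$. Since $p\le n$, this proves \eqref{four}.

\emph{Step 2: the spectral constraint is inactive.} Taking $\psi(x)=\sqrt n\,x$ in \eqref{four} gives $\|S-I\|_2=O_p(p^{3/4}n^{-1/2})=o_p(1)$. Thus $S'=S+2I/n\succeq I/2$ with probability tending to one, and we work on this event. The function $\phi(x)=x-1-\log x$ is nonnegative, is at least $x/2-1$, and is at most $(x-1)^2$ for $x\ge1/2$. If $F(\Theta)\le F(I)$, then $f(\Theta)\le f(I)$, and so
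\[
\tfrac14\|\Theta\|_2-1\le\tr\phi\big((S')^{1/2}\Theta(S')^{1/2}\big)\le\tr\phi(S')\le\|S'-I\|_F^2=O_p(p^2/n).
\]
Since $p^2/n=o(B)$, with probability tending to one every MAP estimator $\hat\Theta$ minimizes $F$ over all positive definite matrices. Apply Lemma~\ref{gradient} with $T$ the full index set. For large $n$, the matrix $W=\hat\Theta^{-1}$ satisfies
\[
w_{ii}=1+2/n,\qquad \|W-S\|_\infty\le\lambda_1+O(n^{-1/2})\le C_3\rho.
\]
In particular $\|W\|_F\le\|S\|_F+C_3p\rho=O_p(\sqrt p)$.

\emph{Step 3: the diagonal is inflated.} Now define $A$ using $\psi(x)=\operatorname{sign}(x)\mathbf{1}\{|x|\ge2C_3\rho\}$, and let $N$ be its number of nonzero entries. By the Berry--Esseen theorem, the distribution function of $\sqrt n\,s_{12}$ is uniformly within $O(n^{-1/2})$ of the standard normal one. Hence $\beta:=P(A_{12}\ne0)=p^{-0.02+o(1)}$. The $s_{ij}$ with $i<j$ are pairwise independent, so $N=(1+o_p(1))p^2\beta$ by Chebyshev's inequality.

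Step~2 gives $\tr(A(W-I))\ge C_3\rho N$. The Cauchy--Schwarz inequality for the matrices $AW^{1/2}$ and $W^{1/2}-W^{-1/2}$ therefore yields
\[
(C_3\rho N)^2\le\tr(WA^2)\,\tr(W+\hat\Theta-2I).
\]
By \eqref{four}, the first factor is at most $\|W\|_F\|A^2\|_F=O_p(p^2)$. The second is at most $p(\|\hat\Theta-I\|_\infty+2/n)$. Consequently, uniformly over the MAP estimators,
\[
n^{-0.424+o(1)}=\rho^2p\beta^2\le O_p(1)\big(\|\hat\Theta-I\|_\infty+2/n\big),
\]
which proves the lower bound.

Finally, the Hessian of $f$ is at least $B^{-2}$ times the identity on $\mathcal{C}$. By \eqref{second}, $q''\ge-n\lambda_0^2\kappa$ away from zero, and the corner of $q$ at zero is convex. If $\eta$ is so close to $1$ that $n\lambda_0^2\kappa<B^{-2}$, then $F$ is strictly convex on $\mathcal{C}$ and has only one local minimizer.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{global}}]
Work on the event $\|S-\Sigma\|_\infty\le C_1\rho$. Let $\bar\Theta$ minimize $f(\Theta)+\lambda_1\sum_{i\ne j}|\theta_{ij}|$ over $\cP(S^0)$, and put $G=\nabla f(\bar\Theta)$. Lemma~\ref{gradient} holds for this objective with $H=0$, so Lemma~\ref{inverse} applies with $b\le a-\varepsilon_1C_3\rho$. Thus
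\begin{equation}\label{slack}
\|\bar\Theta-\Theta^0\|_\infty\le r-\varepsilon_1C_3M_\Gamma\rho,
\end{equation}
and $\bar\Theta\in\mathcal{C}$. As in \eqref{off}, $|G_{ij}|\le g:=C_4\rho$ outside $S^0$. Also $G_{ii}=0$.

Let $\hat\Theta=\bar\Theta+D$ be a MAP estimator. The Hessian of $f$ is at least $B^{-2}$ times the identity on $\mathcal{C}$, so
\[
0\ge F(\hat\Theta)-F(\bar\Theta)\ge\frac{\|D\|_F^2}{4B^2}+\sum_{i\ne j}U_{ij},\qquad
U_{ij}=G_{ij}D_{ij}+\frac{D_{ij}^2}{4B^2}+q(\hat\theta_{ij})-q(\bar\theta_{ij}).
\]

Outside $S^0$ we have $U_{ij}\ge0$. This is clear if $|D_{ij}|\ge t_0:=4B^2g$. For smaller $|D_{ij}|$ it follows from the concavity of $q$ on $[0,\infty)$, because $e^{-nq(t)}\le e^{-nH}+e^{-n\lambda_0|t|}$ gives
\[
q(t_0)\ge\min\{H,\lambda_0t_0\}-\frac{\log2}{n}\ge8B^2g^2-\frac{\log2}{n}\ge gt_0.
\]

On $S^0$, optimality of $\bar\Theta$ gives $G_{ij}D_{ij}+\lambda_1(|\hat\theta_{ij}|-|\bar\theta_{ij}|)\ge0$ for $i\ne j$. Since $\lambda_0-\lambda_1\ge g$, it follows that
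\[
U_{ij}\ge\frac{D_{ij}^2}{4B^2}-\frac1n\log\big(1+\kappa e^{-ng|\hat\theta_{ij}|}\big).
\]
Take $K_0=2m+2(C_1+C_3)M_\Gamma$ with $m\ge2B\sqrt\alpha$, so that $|\bar\theta_{ij}|\ge2m\rho$. If $|\hat\theta_{ij}|<m\rho$, the first term is at least $\alpha\rho^2=H$, and $U_{ij}\ge0$. Otherwise $U_{ij}\ge-p^{\alpha-C_4m}/n$.

Summing gives $\|D\|_F^2\le4B^2p^{2+\alpha-C_4m}/n$. For $m$ large enough in terms of the listed constants, this is at most $(\varepsilon_1C_3M_\Gamma\rho)^2$ for all $p\ge2$. Together with \eqref{slack}, this proves the theorem.
\end{proof}

\end{document}
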